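# Exact Convexification of "Restricted Strongly + Semi" Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

With fewer observations than unknowns, least squares with a semiconvex penalty such as SCAD is a nonconvex problem. A ridge term restores convexity but biases the estimator. We construct an explicit replacement for the ridge term, which depends only on the dimension $n$ and a sparsity level $s$ and vanishes, together with its gradient, at every $s$-sparse vector. Suppose that the loss is restricted strongly convex on the whole space with constants $(\rho_1,\tau)$, that the penalty is semiconvex with constant $\rho_2$, and that $\rho_1-\rho_2>2e\tau s\log(en/s)$. Then adding this term makes the objective strongly convex, and any $s$-sparse stationary point of the original problem is the new minimizer. For SCAD-penalized least squares, the minimizer is globally Lipschitz continuous in the response, with a dimension-free constant, and has the oracle property for strong signals. Under restricted smoothness and a four times larger margin, an accelerated thresholding method converges linearly from any starting point, at a rate governed by the square root of the restricted condition number. We also show that the logarithmic factor is necessary. In particular, for Gaussian designs the order $s\log^2(en/s)$ of observations is sufficient and necessary for a symmetric unbiased penalty to give a constant modulus of strong convexity.

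**Keywords:** Semiconvex, restricted strong convexity, SCAD, convexification, oracle property, acceleration.

## 1 Introduction

Sparse estimation commonly leads to the model

$$\min_{x\in\mathcal R^n}\ f(x)+g(x),\tag{1.1}$$

where $f$ is a smooth loss and $g$ is a penalty. The basic example is $f(x)=\frac12\|Ax-b\|^2$ with $A\in\mathcal R^{m\times n}$. Fan and Li [10] asked for three properties of the resulting estimator: it should be *unbiased* for large coefficients, *sparse*, and *continuous* in the data. For an orthogonal design, their smoothly clipped absolute deviation (SCAD) penalty has all three, as does the minimax concave penalty (MCP) of [26].

These penalties are semiconvex with some constant $\rho_2$. Guo, Yuan and Zeng [12] studied the "strongly + semi" convex setting of (1.1), in which $f$ is strongly convex with a constant $\rho_1\ge\rho_2$. The objective is then convex, and they proved that ISTA and FISTA [6] keep their usual rates. Least squares is not strongly convex when $m<n$, so their application is the SCAD-$\ell_2$ model of [25],

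$$\min_{x\in\mathcal R^n}\ \frac12\|Ax-b\|^2+\frac\nu2\|x\|^2+\sum_{i=1}^n g_\lambda(x_i),\qquad \nu>\rho_2.\tag{1.2}$$

But the ridge term shrinks large coefficients, which is what SCAD was designed to avoid. No other coordinatewise penalty repairs this (Proposition 3.1), and convex penalties have statistical limitations of their own [7, 22]. The question is whether convexity and the three properties can hold together in high dimension.

What survives when $m\ll n$ is restricted strong convexity,

$$\|Ah\|^2\ge\rho_1\|h\|^2-\tau\|h\|_1^2,\qquad\forall h\in\mathcal R^n,\tag{1.3}$$

typically with $\tau$ of order $(\log n)/m$; see [1, 16]. Under conditions of this kind, (1.1) has been analyzed as a nonconvex problem. Loh and Wainwright [17, 18] control its stationary points inside an $\ell_1$ ball. Path-following and multistage methods [11, 24] reach the oracle estimator by keeping their iterates nearly sparse. A different line of work, represented by Selesnick's generalized MCP [21], keeps the objective convex by building the matrix $A$ into the penalty.

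We show that one function, independent of $A$ and $b$, is enough. In Section 3 we construct $r_s\ge0$, which vanishes exactly on the $s$-sparse vectors, and we consider

$$\min_{x\in\mathcal R^n}\ F(x):=f(x)+\nu r_s(x)+g(x).\tag{1.4}$$

The mechanism is a "strongly + semi" compensation in two norms. By (1.3), the loss has positive curvature in the $\ell_2$ norm and a deficit in the $\ell_1$ norm. The function $r_s$ has positive curvature in the $\ell_1$ norm and a deficit in the $\ell_2$ norm. With $K:=2es\log(en/s)$, our results are the following.

* If $\tau K\le\nu<\rho_1-\rho_2$, then $F$ is strongly convex, and any $s$-sparse stationary point of (1.1) is its minimizer (Theorem 4.1).
* For least squares with SCAD or MCP, this minimizer is Lipschitz continuous in $b$ on all of $\mathcal R^m$. For strong $s$-sparse signals and Gaussian noise, it equals the oracle estimator with high probability (Theorem 4.2). No irrepresentable condition or side constraint is needed.
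* If also $\nu\ge4\tau K$ and $f$ is restricted smooth, an accelerated method converges linearly from any starting point (Theorem 5.1). Its rate involves the square root of the restricted condition number. The rates in [1, 17, 24] are unaccelerated; for the Lasso, an accelerated homotopy method is given in [15].
* The factor $\log(en/s)$ cannot be removed. It is necessary for every fixed unbiased penalty whose estimator is Lipschitz continuous, with a bounded constant, over a whole class of such designs, even if convexity is not required (Theorem 6.1). For Gaussian designs, it is necessary for symmetric unbiased penalties that give a constant modulus of strong convexity (Theorem 6.2).

The logarithm is a real cost: the nonconvex methods above need only about $s\log n$ observations. Also, (1.4) requires an upper bound $s$ on the sparsity.

The function closest to $r_s$ is the quadratic envelope of the sparsity constraint, used by Carlsson, Gerosa and Olsson [8] and related to the $k$-support norm [2]. It is the case $q=1$ of formula (3.2) below, and it leaves the objective nonconvex in general. We take $q$ slightly larger than one, a device from mirror descent [19]. Regularization that adaptively spares the large coordinates also appears in the hard thresholding method of [4]. To our knowledge, a design-independent convexification that is exact on all sparse vectors has not been given before.

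The paper is organized as follows. Section 2 collects definitions and known results. Section 3 constructs $r_s$, and Section 4 analyzes (1.4). Section 5 treats the accelerated method, Section 6 proves the lower bounds, and Section 7 concludes. An appendix extends the construction to low-rank matrices.

## 2 Preliminaries

Throughout, $1\le s<n$, and $\Sigma_s$ is the set of vectors with at most $s$ nonzero entries. The Euclidean norm is $\|\cdot\|$, the limiting subdifferential is $\partial$, and $c,C$ denote positive absolute constants. For differentiable $\varphi$ we write

$$D_\varphi(y,x):=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle .$$

**Definition 2.1.** A function $\varphi$ is *strongly convex with constant $\mu$ in a norm* $|\cdot|$ if $\theta\mapsto\varphi(x+\theta h)-\frac\mu2\theta^2|h|^2$ is convex for all $x,h$. The default norm is the Euclidean one. A proper lower semicontinuous function $g$ is *semiconvex with constant* $\rho_2\ge0$ if $g+\frac{\rho_2}2\|\cdot\|^2$ is convex.

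**Definition 2.2.** A continuously differentiable function $f$ is *restricted strongly convex* with constants $(\rho_1,\tau)$, where $\rho_1>0$ and $\tau\ge0$, if

$$D_f(x+h,x)\ge\frac{\rho_1}2\|h\|^2-\frac\tau2\|h\|_1^2,\qquad\forall x,h\in\mathcal R^n.\tag{2.1}$$

It is *restricted smooth* with constants $(\sigma,\tau)$, where $\sigma\ge\rho_1$, if

$$D_f(x+h,x)\le\frac{\sigma}2\|h\|^2+\frac\tau2\|h\|_1^2,\qquad\forall x,h\in\mathcal R^n.\tag{2.2}$$

Condition (2.1) does not imply convexity. It covers the indefinite quadratic losses used for noisy or missing covariates in [16].

**Definition 2.3.** A penalty $g(x)=\sum_ig_\lambda(x_i)$ is *folded concave* with parameters $(\lambda,a)$ if $g_\lambda$ is even, semiconvex, $\lambda$-Lipschitz, constant on $[a\lambda,+\infty)$, and $\partial g_\lambda(0)=[-\lambda,\lambda]$.

SCAD and MCP are of this form, with $\rho_2=1/(a-1)$ and $\rho_2=1/a$ respectively [12].

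**Definition 2.4.** A penalty $g:\mathcal R^n\to\mathcal R\cup\{+\infty\}$ is *$s$-unbiased* if, for each $x\in\Sigma_s$, the function $t\mapsto g(tx)$ is finite and constant for all large $t$. It is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Remark 2.1.** Unbiasedness of the estimator forces $s$-unbiasedness of the penalty. Indeed, suppose that for $A=I$ and $b=tx$, the point $tx$ is a minimizer for all large $t$. Then $|g(tx)-g(t'x)|\le\frac12(t-t')^2\|x\|^2$ for large $t,t'$, so $g(tx)$ is eventually constant.

We use three known results.

**Lemma 2.1.** [13] Let $T$ be compact, and let $\varphi_t(x)$ be continuous in $(t,x)$, and convex and differentiable in $x$. Then the subdifferential of $\max_{t\in T}\varphi_t$ at $x$ is the convex hull of the gradients $\nabla\varphi_t(x)$ over the maximizing $t$.

**Lemma 2.2.** [27, Chapter I] A continuous function $\psi$ on an open interval is convex if, at every point $u$,

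$$\limsup_{\theta\to0}\ \theta^{-2}\big(\psi(u+\theta)+\psi(u-\theta)-2\psi(u)\big)\ge0 .$$

**Lemma 2.3.** [5] Let $A$ have independent $N(0,1/m)$ entries, and let $1\le d\le n$. If $m\ge Cd\log(en/d)$, then with probability at least $1-2e^{-cm}$ we have $\big|\|Ah\|^2-\|h\|^2\big|\le0.01\|h\|^2$ for all $h\in\Sigma_d$.

## 3 A ridge term that vanishes on sparse vectors

### 3.1 Coordinatewise penalties do not suffice

**Proposition 3.1.** Suppose $Ah=0$ for some $h\ne0$, and let $\pi:\mathcal R\to\mathcal R$ be continuous. If $\frac12\|Ax-b\|^2+\sum_i\pi(x_i)$ is convex, then $\pi$ is convex.

**Proof.** Convolve the objective with a product of identical even mollifiers. This preserves convexity, changes the quadratic by a constant, and replaces $\pi$ by its mollification $\pi_\epsilon$. The second derivative at $(u,\dots,u)$ in the direction $h$ is $\pi_\epsilon''(u)\|h\|^2$. Hence each $\pi_\epsilon$ is convex, and so is their limit $\pi$. □

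An even convex function that is constant on a half-line is constant. So if $m<n$, a nonconstant unbiased penalty of this kind never gives a convex objective.

### 3.2 Definition of $r_s$

Set

$$p:=2\log\frac{en}s>2,\qquad q:=\frac p{p-1}\in(1,2),\qquad c_q:=\frac1q-\frac12,\qquad K:=esp.$$

For $t\ge0$ and $u\in\mathcal R$, let

$$P_t(u):=\begin{cases}\frac1q\,t^{2-q}|u|^q-\frac12u^2,&|u|\le t,\\ c_qt^2,&|u|>t.\end{cases}\tag{3.1}$$

For $q=1$ this would be MCP. We define

$$r_s(x):=\max_{t\ge0}\Big\{\sum_{i=1}^nP_t(x_i)-s\,c_qt^2\Big\}.\tag{3.2}$$

The expression in braces tends to $-\infty$ as $t\to\infty$, locally uniformly in $x$, so the maximum is attained. We also use

$$\chi_t(u):=P_t(u)+\tfrac12u^2,\qquad N_t(x):=\sum_i\chi_t(x_i)-sc_qt^2,\qquad N:=\max_{t\ge0}N_t=r_s+\tfrac12\|\cdot\|^2 .$$

The function $\chi_t$ is convex and continuously differentiable, because

$$\chi_t'(u)=\mathrm{sign}(u)\max\{|u|,\ t^{2-q}|u|^{q-1}\}.\tag{3.3}$$

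**Lemma 3.1.** The function $r_s$ is nonnegative, symmetric and continuously differentiable.

(i) If $x\in\Sigma_s$, then $r_s(x)=0$ and $\nabla r_s(x)=0$.

(ii) If $x\notin\Sigma_s$, then $r_s(x)>0$, the maximizer in (3.2) is the unique root $t>0$ of

$$\sum_{i=1}^n\min\{|x_i|/t,\,1\}^q=s,\tag{3.4}$$

and $\nabla N(x)=\nabla N_t(x)$.

**Proof.** Symmetry is clear, and the choice $t=0$ shows $r_s\ge0$. For $t>0$, differentiation gives

$$\partial_tN_t(x)=2c_qt\Big(\sum_i\min\{|x_i|/t,1\}^q-s\Big).$$

The sum equals the number of nonzero entries of $x$ as long as $t$ does not exceed the smallest nonzero $|x_i|$. After that, it decreases strictly to zero.

If $x\notin\Sigma_s$, the maximizer is therefore the unique root of (3.4), and $r_s(x)>0$. If $x\in\Sigma_s$, then $t=0$ is a maximizer, so $r_s(x)=0$. In that case no maximizer exceeds a nonzero $|x_i|$, and (3.3) gives $\nabla N_t(x)=x$ for every maximizer.

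By Lemma 2.1, $\partial N(x)$ is a singleton in both cases, with the stated value. A differentiable convex function on $\mathcal R^n$ is continuously differentiable. □

After sorting the $|x_i|$, equation (3.4) is solved in closed form. So $r_s$ and its gradient cost $O(n\log n)$ operations.

### 3.3 Strong convexity in the $\ell_1$ norm

**Theorem 3.1.** The function $N$ is strongly convex with constant $1/K$ in the $\ell_1$ norm. Equivalently,

$$D_{r_s}(x+h,x)\ge\frac1{2K}\|h\|_1^2-\frac12\|h\|^2,\qquad\forall x,h\in\mathcal R^n.\tag{3.5}$$

**Proof.** Fix a line with direction $h$. All but finitely many of its points have the same support $T$, and $T$ contains the support of $h$.

If $|T|\le s$, then $N=\frac12\|\cdot\|^2$ on the line. Its second derivative there is $\|h\|^2\ge\|h\|_1^2/s\ge\|h\|_1^2/K$.

Suppose $|T|>s$, and let $x$ be a point of the line with support $T$. Let $t>0$ solve (3.4), and put $d(u):=\min\{|u|/t,1\}^{2-q}$. By (3.3),

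$$\chi_t''(u)\ge\frac{q-1}{d(u)}\quad\text{for almost every }u.\tag{3.6}$$

Hölder's inequality and (3.4) give

$$\sum_id(x_i)\le n\Big(\frac sn\Big)^{(2-q)/q}=s\Big(\frac ns\Big)^{2/p}\le es.\tag{3.7}$$

We have $N\ge N_t$ everywhere, with equality at $x$. Hence (3.6), the Cauchy–Schwarz inequality and (3.7) yield

$$\liminf_{\theta\to0}\frac{N(x+\theta h)+N(x-\theta h)-2N(x)}{\theta^2}\ge(q-1)\sum_{i\in T}\frac{h_i^2}{d(x_i)}\ge\frac{\|h\|_1^2}{es(p-1)}\ge\frac{\|h\|_1^2}K .$$

By Lemma 2.2, the function $\theta\mapsto N(x+\theta h)-\theta^2\|h\|_1^2/(2K)$ is convex on each interval between the finitely many exceptional points. It is continuously differentiable, so it is convex on the whole line. □

## 4 The convex model: "restricted strongly + semi" convex case

In this section and the next we assume

$$\tau K\le\nu<\rho_1-\rho_2,\qquad\text{and set}\qquad\mu:=\rho_1-\rho_2-\nu>0.\tag{4.1}$$

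### 4.1 The case of a general loss

**Theorem 4.1.** Suppose $f$ satisfies (2.1), $g$ is semiconvex with constant $\rho_2$, and (4.1) holds. Then:

(i) The function $f+\nu r_s$ is strongly convex with constant $\rho_1-\nu$, and it has the same values and gradients as $f$ on $\Sigma_s$. The objective $F$ of (1.4) is strongly convex with constant $\mu$ and has a unique minimizer $\hat x$.

(ii) For every $x\in\Sigma_s$,

$$\|\hat x-x\|\le\frac1\mu\,\mathrm{dist}\big(0,\nabla f(x)+\partial g(x)\big).\tag{4.2}$$

In particular, every $s$-sparse stationary point of (1.1) equals $\hat x$.

(iii) If $\hat x\in\Sigma_s$, then $\hat x$ is stationary for (1.1) and minimizes $f+g$ over $\Sigma_s$.

**Proof.** Adding (2.1) and $\nu$ times (3.5) gives

$$D_{f+\nu r_s}(x+h,x)\ge\frac{\rho_1-\nu}2\|h\|^2+\frac12\Big(\frac\nu K-\tau\Big)\|h\|_1^2 .$$

The last term is nonnegative, so (i) follows from Lemma 3.1 and the semiconvexity of $g$. On $\Sigma_s$ we have $F=f+g$ and $\partial F=\nabla f+\partial g$, which gives (iii). Finally, any $\xi\in\partial F(x)$ satisfies $\langle\xi,x-\hat x\rangle\ge\mu\|x-\hat x\|^2$, which gives (ii). □

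**Corollary 4.1.** In Theorem 4.1, let $g$ be folded concave. Let $x^\circ\in\Sigma_s$ have support $S$, and suppose $|\nabla_if(x^\circ)|\le\lambda$ for $i\notin S$. If $s_0$ is the number of $i\in S$ with $|x_i^\circ|\le a\lambda$, then

$$\|\hat x-x^\circ\|\le\frac1\mu\big(\|\nabla_Sf(x^\circ)\|+\lambda\sqrt{s_0}\big).$$

**Proof.** Choose a subgradient of $g$ at $x^\circ$ that cancels $\nabla f(x^\circ)$ outside $S$. On $S$ it has at most $s_0$ nonzero entries, each of size at most $\lambda$. Apply (4.2). □

Thus only the weak coefficients contribute a bias. Bounds of this form are proved in [24] for a particular local solution of (1.1).

### 4.2 The case of least squares

**Theorem 4.2.** Under the assumptions of Theorem 4.1, let $f(x)=\frac12\|Ax-b\|^2$, and write $\hat x(b)$ for the minimizer.

(i) For all $b,b'\in\mathcal R^m$,

$$\|\hat x(b)-\hat x(b')\|\le\frac{\sqrt{\rho_1}}\mu\|b-b'\|,\qquad\|A\hat x(b)-A\hat x(b')\|\le\frac{\rho_1}\mu\|b-b'\|.$$

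(ii) Let $g$ be folded concave, and let $b=Ax^\circ+\xi$, where $x^\circ\in\Sigma_s$ has support $S$ and $\xi\sim N(0,\gamma^2I)$. Denote the columns of $A$ by $A_i$, and suppose

$$\lambda\ge2\gamma\sqrt{\log n}\,\max_i\|A_i\|,\qquad\min_{i\in S}|x_i^\circ|>a\lambda+2\gamma\sqrt{(\log n)/\mu}.$$

Then, with probability at least $1-1/n$, $\hat x(b)$ is the least squares estimator on $S$, and its support is $S$.

**Proof.** (i) Put $h:=\hat x(b)-\hat x(b')$ and $V^2:=\|Ah\|^2+\tau\|h\|_1^2$. Then $V\ge\|Ah\|$ and $V\ge\sqrt{\rho_1}\|h\|$. Subtract the two optimality conditions and take the inner product with $h$. By (3.5) and semiconvexity,

$$\langle b-b',Ah\rangle\ge\|Ah\|^2+\frac\nu K\|h\|_1^2-(\nu+\rho_2)\|h\|^2\ge\frac\mu{\rho_1}V^2 .$$

Hence $V\le\rho_1\|b-b'\|/\mu$, and both bounds follow.

(ii) For $h\in\Sigma_s$ we have $\|Ah\|^2\ge(\rho_1-\tau s)\|h\|^2\ge\mu\|h\|^2$. So the least squares estimator $\bar x$ on $S$ is well defined. For $i\in S$, the error $\bar x_i-x_i^\circ$ is a centered Gaussian with variance at most $\gamma^2/\mu$. For $i\notin S$, $\nabla_if(\bar x)$ is a centered Gaussian with variance at most $\gamma^2\|A_i\|^2$.

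Each of these $n$ variables exceeds $2\sqrt{\log n}$ standard deviations in absolute value with probability at most $n^{-2}$. If none does, then $|\bar x_i|>a\lambda$ on $S$ and $|\nabla_if(\bar x)|\le\lambda$ outside $S$. Since $\nabla_Sf(\bar x)=0$, the point $\bar x$ is stationary for (1.1), and Theorem 4.1 applies. □

**Corollary 4.2.** Let $A$ have independent $N(0,1/m)$ entries, with $m\ge Cs\log^2(en/s)$. Let $g$ be SCAD with $a=3.7$, and let $\nu=0.08$. With probability at least $1-2e^{-cm}$, the following hold for all $b$ and $\lambda$:

* (2.1), (2.2) and (4.1) hold with $\rho_1=0.98$, $\sigma=1.02$ and $4\tau K\le\nu$;
* $F$ is strongly convex with constant $1/2$;
* $\hat x(b)$ is $2$-Lipschitz in $b$.

**Proof.** Let $d=\lceil K\rceil$, and apply Lemma 2.3 with order $\min\{2d,n\}$. Split $h$ into blocks $h^1,h^2,\dots$ of $d$ entries, in order of decreasing magnitude. Then $\sum_j\|h^j\|\le\|h\|+\|h\|_1/\sqrt d$ and $|\langle h^i,(A^TA-I)h^j\rangle|\le0.01\|h^i\|\|h^j\|$. Therefore

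$$\big|\|Ah\|^2-\|h\|^2\big|\le0.02\big(\|h\|^2+\|h\|_1^2/d\big).$$

So we may take $\tau=0.02/d$, and $\mu=0.9-1/2.7>1/2$. □

**Remark 4.1.** With $g=0$, the map $\hat x$ satisfies $\hat x(Ax)=x$ for all $x\in\Sigma_s$. It is thus a globally Lipschitz decoder for compressed sensing that is computed by convex programming. The Lipschitz decoders of [9] come from an abstract extension theorem.

## 5 Convergence rate of an accelerated thresholding method

The gradient of $r_s$ is not Lipschitz continuous, so we keep $r_s$ in the proximal step. Write $F=\varphi+\Psi$, where

$$\varphi:=f-\frac{\rho_1}2\|\cdot\|^2,\qquad W:=\frac\mu2\|\cdot\|^2+\nu N,\qquad\Psi:=W+g+\frac{\rho_2}2\|\cdot\|^2 .$$

Let $\theta:=\frac13\sqrt{\mu/\sigma}$ and $\beta:=(1-\theta)/(2\theta)$. Starting from any $x_0=z_0\in\mathrm{dom}\,g$, iterate

$$\begin{cases}y_k=(1-\theta)x_k+\theta z_k,\\ z_{k+1}=\arg\min_z\big\{\langle\nabla\varphi(y_k),z\rangle+\Psi(z)+\beta D_W(z,z_k)\big\},\\ x_{k+1}=(1-\theta)x_k+\theta z_{k+1}.\end{cases}\tag{5.1}$$

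This is the Bregman relative of FISTA from [3, 23]. The standard analysis does not apply, since $\varphi$ is not convex.

### 5.1 The subproblem

Suppose $g$ is real-valued and separable. Replace $N$ by $N_t$ in the term $(1+\beta)\nu N(z)$ of the subproblem, leaving its linear term unchanged. The result splits into $n$ scalar strongly convex problems. Their solution $z(t)$ is continuous and bounded in $t\ge0$. Since $N\ge N_t$, the point $z(t)$ solves the original subproblem whenever $N(z(t))=N_t(z(t))$.

The point $z(0)$ is given by the ordinary thresholding rule of $g$. If $z(0)\in\Sigma_s$, it is the solution. Otherwise the continuous function

$$t\mapsto\sum_i\min\{|z_i(t)|/t,1\}^q-s$$

is positive for small $t$ and negative for large $t$. By Lemma 3.1, any root gives the solution, and a root can be located by bisection. So one iteration needs one gradient of $f$ and scalar searches. We assume below that the subproblem is solved exactly.

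### 5.2 The convergence rate

**Theorem 5.1.** Suppose $f$ satisfies (2.1) and (2.2), $g$ is semiconvex with constant $\rho_2$, and $4\tau K\le\nu<\rho_1-\rho_2$. Then the iterates of (5.1) satisfy

$$\frac\mu2\|x_k-\hat x\|^2\le F(x_k)-F(\hat x)\le\Big(1-\frac13\sqrt{\frac\mu\sigma}\Big)^k\Big(F(x_0)-F(\hat x)+\frac12D_W(\hat x,x_0)\Big).$$

**Proof.** Define a norm by $[h]^2:=\mu\|h\|^2+\frac\nu K\|h\|_1^2$, and put $Q:=\sigma/\mu\ge1$. By Theorem 3.1, both $W$ and $\Psi$ are strongly convex with constant $1$ in this norm. By (2.1), (2.2) and $\nu\ge4\tau K$,

$$-\frac18[h]^2\le D_\varphi(x+h,x)\le\frac Q2[h]^2 .\tag{5.2}$$

Write $x,y,z$ for $x_k,y_k,z_k$, and $x',z'$ for $x_{k+1},z_{k+1}$. Let $\ell$ be the linearization of $\varphi$ at $y$. Since $x'-y=\theta(z'-z)$, the upper bound in (5.2) and the strong convexity of $\Psi$ give

$$F(x')\le(1-\theta)(\ell+\Psi)(x)+\theta(\ell+\Psi)(z')+\frac{Q\theta^2}2[z'-z]^2-\frac{\theta(1-\theta)}2[x-z']^2 .$$

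The objective of the subproblem minus $(1+\beta)W$ is convex. Hence

$$(\ell+\Psi)(z')+\frac\beta2[z'-z]^2\le(\ell+\Psi)(\hat x)+\beta D_W(\hat x,z)-(1+\beta)D_W(\hat x,z').$$

The lower bound in (5.2) gives $(\ell+\Psi)(u)\le F(u)+\frac18[u-y]^2$. Using this at $u=x$ and $u=\hat x$, we obtain

$$F(x')-F(\hat x)\le(1-\theta)\big(F(x)-F(\hat x)\big)+\theta\beta D_W(\hat x,z)-\theta(1+\beta)D_W(\hat x,z')+\frac\theta2E,\tag{5.3}$$

where

$$E:=(Q\theta-\beta)[z'-z]^2-(1-\theta)[x-z']^2+\frac{\theta(1-\theta)}4[x-z]^2+\frac14[\hat x-y]^2 .$$

Let $\omega:=(1-\theta)[x-z']^2+\theta[z'-z]^2$. The triangle and Cauchy–Schwarz inequalities give $\theta(1-\theta)[x-z]^2\le\omega$. Convexity gives $[z'-y]^2\le\omega$, so $[\hat x-y]^2\le2[\hat x-z']^2+2\omega$. Moreover, $\beta\ge\sqrt Q\ge(Q+1)\theta$. Therefore

$$E\le-\omega+\frac34\omega+\frac12[\hat x-z']^2\le D_W(\hat x,z').$$

Since $\theta\beta=(1-\theta)/2$ and $\theta(\beta+\frac12)=\frac12$, inequality (5.3) becomes

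$$F(x')-F(\hat x)+\frac12D_W(\hat x,z')\le(1-\theta)\Big(F(x)-F(\hat x)+\frac12D_W(\hat x,z)\Big).$$

Induction and the strong convexity of $F$ finish the proof. □

In the setting of Corollary 4.2, the contraction factor is an absolute constant, although $\nabla f$ has a Lipschitz constant of order $n/m$ when $m\le n$.

## 6 Necessity of the logarithmic factor

Both lower bounds use the dyadic martingale that classically obstructs uniform convexity in $\ell_1$; see [20]. Let $s\ge2$, $\bar s:=s-1$ and $n_j:=2^j\bar s$. We say that $h$ has *type $(j,u)$* if $|h_1|=u$ and exactly $n_j$ of its other entries are nonzero, each equal to $\pm2^{-j}$.

**Lemma 6.1.** Let $g:\mathcal R^n\to\mathcal R$ be $s$-unbiased, and let $J\ge1$ satisfy $n_J\le n-1$. Suppose that for $j=1,\dots,J$ there are $u_j\ge0$ and $\delta_j\in\mathcal R$ such that

$$\tfrac12g(x+th)+\tfrac12g(x-th)\ge g(x)+\delta_jt^2\tag{6.1}$$

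for all $x$, all $t>0$ and all $h$ of type $(j,u_j)$. Then $\delta_J+\sum_{j=1}^J\delta_j\le0$.

**Proof.** We build a random walk with independent fair signs. Start at $0$ and add $\pm h$, with $h$ of type $(J,u_J)$. Then take one step for each $j=J,\dots,1$.

Before step $j$, the walk has $n_j$ nonzero entries outside the first coordinate, all of size $2^{-j}$. Choose $h$ of type $(j,u_j)$ that agrees with half of these entries and is opposite to the other half, and add $\pm h$. Half of the entries double, and the others vanish.

The final point $X$ lies in $\Sigma_s$ and takes finitely many values. By (6.1),

$$\mathbb E\,g(tX)\ge g(0)+t^2\Big(\delta_J+\sum_j\delta_j\Big).$$

The left side is constant for large $t$. □

### 6.1 The case where the design ranges over a class

For $d\ge s$, let $\mathcal D_d$ be the set of matrices with $n$ columns, and any number of rows, such that

$$\big|\|Ah\|^2-\|h\|^2\big|\le\frac1{10}\|h\|^2+\frac1d\|h\|_1^2,\qquad\forall h\in\mathcal R^n .$$

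Call a penalty $g$ *$\Lambda$-stable on $\mathcal D_d$* if, for each $A\in\mathcal D_d$, a global minimizer of $\frac12\|Ax-b\|^2+g(x)$ can be chosen as a $\Lambda$-Lipschitz function of $b$. No convexity, symmetry or separability is assumed.

**Theorem 6.1.** Let $2\le s<n$ and $d\ge s$.

(i) If $d\ge40K$, then the sum of $r_s/40$ and SCAD with $a=3.7$ is $s$-unbiased and $2$-stable on $\mathcal D_d$.

(ii) If some $g:\mathcal R^n\to\mathcal R\cup\{+\infty\}$ is $s$-unbiased and $\Lambda$-stable on $\mathcal D_d$, with $\Lambda\ge1$, then $d\Lambda^2\ge cs\log(en/s)$.

**Proof.** Part (i) follows from Lemma 3.1 and Theorem 4.2, with $\rho_1=0.9$, $\tau=1/d$ and $\nu=1/40$. We prove (ii) in three steps.

*Step 1: continuity forces convexity.* This is a classical duality argument. Let $A\in\mathcal D_d$ be square and invertible, and put $\Phi(x):=\frac12\|Ax\|^2+g(x)$. Let $X(v)$ be the chosen minimizer for $b=A^{-T}v$. It maximizes $\langle v,x\rangle-\Phi(x)$, so the conjugate $\Phi^*$ is finite and $X$ is a continuous selection of $\partial\Phi^*$. Hence $\Phi^*$ is differentiable, with gradient $X$.

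By unbiasedness, the convex hull of $\mathrm{dom}\,\Phi$ is $\mathcal R^n$, so $\Phi^{**}$ is finite. Given $x$, take $v\in\partial\Phi^{**}(x)$. Then $x=X(v)$, and $\Phi(x)=\langle v,x\rangle-\Phi^*(v)=\Phi^{**}(x)$. Thus $\Phi$ is finite and convex. Taking $A=I$ shows that $g$ is finite and semiconvex with constant $1$.

*Step 2: stability forces curvature in dense directions.* Suppose $n_j\ge88d$, and let $h$ have type $(j,u)$ with $u^2=\bar s^2/(88d)$. Then

$$\|h\|^2=u^2+\bar s^2/n_j\le\bar s^2/(44d).$$

Define $w$ by $w_1=0$ and $w_i=\mathrm{sign}(h_i)/\bar s$ for $i\ge2$, so that $\langle w,h\rangle=1$. With $\hat w:=w/\|w\|$ and $\epsilon:=1/(4\Lambda+2)$, set

$$Ax:=\big(x-\langle w,x\rangle h\big)+\epsilon\|h\|\langle w,x\rangle\hat w .$$

The two terms are orthogonal. It follows that $A$ is invertible, $\|Ah\|=\epsilon\|h\|$ and $A^T\hat w=\epsilon\|h\|w$. Also $\|Ax-x\|\le2\|h\|\|x\|_1/\bar s\le\|x\|_1/\sqrt{11d}$, so

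$$\big|\|Ax\|^2-\|x\|^2\big|\le\tfrac1{10}\|x\|^2+11\|Ax-x\|^2\le\tfrac1{10}\|x\|^2+\tfrac1d\|x\|_1^2 .$$

Thus $A\in\mathcal D_d$.

Changing $v$ by $\alpha w$ changes $b$ by a vector of norm $\eta:=|\alpha|/(\epsilon\|h\|)$. Let $z$ be the resulting change of $X$; then $\|z\|\le\Lambda\eta$. The optimality conditions and the semiconvexity of $g$ give $\|Az\|^2\le\eta\|Az\|+\|z\|^2$, so $\|Az\|\le(\Lambda+1)\eta$. Consequently

$$\|h\|\,|\langle w,z\rangle|\le\|z\|+\|z-\langle w,z\rangle h\|\le\|z\|+\|Az\|\le(2\Lambda+1)\eta .$$

This says $|\langle w,z\rangle|\le M|\alpha|$ with $M:=1/(2\epsilon^2\|h\|^2)$. Integrating in $\alpha$,

$$\Phi^*(v+\alpha w)\le\Phi^*(v)+\alpha\langle w,X(v)\rangle+\tfrac M2\alpha^2 .$$

Now take $v\in\partial\Phi(x)$, use $\Phi(y)\ge\langle v+\alpha w,y\rangle-\Phi^*(v+\alpha w)$, and maximize over $\alpha$. We obtain

$$\Phi(y)\ge\Phi(x)+\langle v,y-x\rangle+\epsilon^2\|h\|^2\langle w,y-x\rangle^2 .$$

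Average this over $y=x\pm th$, and subtract the contribution $\frac12t^2\|Ah\|^2$ of the quadratic. This proves (6.1) with

$$\delta_j=\tfrac12\epsilon^2u^2=\frac{\epsilon^2\bar s^2}{176d}.$$

*Step 3: counting scales.* Suppose first that $n\ge200d$, and let $J$ be maximal with $n_J\le n-1$. The number $J_0$ of indices $j\le J$ with $n_j\ge88d$ satisfies

$$J_0\ge\max\{1,\log_2(n/d)-8\}\ge\tfrac19\log_2(n/d).$$

For the other indices, semiconvexity gives (6.1) with $u_j=0$ and $\delta_j=-\bar s2^{-j-1}$. Lemma 6.1 yields $J_0\epsilon^2\bar s^2/(176d)\le\bar s/2$, and therefore $d\Lambda^2\ge cs\log(n/d)$.

In addition, $d\ge s\log(ed/s)$ because $d\ge s$. Adding these two bounds proves (ii). If $n<200d$, then (ii) follows from $n\ge s\log(en/s)$. □

### 6.2 The case where the design is Gaussian

Theorem 6.1 uses specially chosen square designs. The next result shows that the sample size in Corollary 4.2 is also of the right order.

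**Theorem 6.2.** Let $s\ge2$ and $n\ge128s$, and let $A$ have independent $N(0,1/m)$ entries. With probability at least $4/5$, the following holds for every symmetric $s$-unbiased $g:\mathcal R^n\to\mathcal R$ and every $\mu>0$. If $\frac12\|Ax\|^2+g(x)$ is strongly convex with constant $\mu$, then

$$m\ge c\mu s\log^2(en/s).$$

**Proof.** Let $J$ be maximal with $64n_J\le n-1$. Then $J\ge\max\{1,\log_2(n/s)-7\}\ge\frac18\log_2(n/s)$.

For $i\ge2$, write $A_i=\xi_iA_1/\|A_1\|+A_i^\perp$ with $A_i^\perp\perp A_1$. Given $A_1$, the $\xi_i$ are independent $N(0,1/m)$ variables, and they are independent of the centered vectors $A_i^\perp$. Let $T_j$ index the $n_j$ largest $|\xi_i|$, and put

$$u_j:=\frac{2^{-j}}{\|A_1\|}\sum_{i\in T_j}|\xi_i|,\qquad h^j:=2^{-j}\sum_{i\in T_j}\mathrm{sign}(\xi_i)e_i-u_je_1 .$$

Then $h^j$ has type $(j,u_j)$, and $Ah^j=2^{-j}\sum_{i\in T_j}\mathrm{sign}(\xi_i)A_i^\perp$. Hence $\mathbb E\|Ah^j\|^2\le\bar s2^{-j}$, and

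$$Y:=\|Ah^J\|^2+\sum_{j=1}^J\|Ah^j\|^2$$

has mean at most $\bar s$. By Markov's inequality, $Y\le20\bar s$ and $\|A_1\|^2\le20$ hold together with probability at least $0.9$.

For a standard normal $Z$, define $\zeta_j$ by $\mathbb P(|Z|>\zeta_j)=32n_j/(n-1)$. This probability is at most $2^{j-J-1}$, so $\zeta_j^2\ge c(J-j+1)$. The number of $i$ with $\sqrt m|\xi_i|>\zeta_j$ is binomial with mean $32n_j$. By Chernoff's inequality, it is less than $n_j$ with probability at most $e^{-4n_j}$. Thus, with probability at least $4/5$,

$$Y\le20\bar s\qquad\text{and}\qquad u_j^2\ge\frac{\bar s^2\zeta_j^2}{20m}\quad\text{for all }j\le J .$$

Strong convexity gives (6.1) for $h=h^j$, with $\delta_j=\frac12(\mu u_j^2-\|Ah^j\|^2)$. Since $g$ is symmetric, (6.1) then holds for every vector of type $(j,u_j)$. Lemma 6.1 gives $\mu\sum_ju_j^2\le Y$. Therefore

$$m\ge\frac{\mu\bar s}{400}\sum_j\zeta_j^2\ge c\mu sJ^2 .\qquad\square$$

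## 7 Conclusions

Under restricted strong convexity with $\tau K<\rho_1-\rho_2$, one explicit term turns a high-dimensional problem with a semiconvex penalty into a "strongly + semi" convex one, without moving its $s$-sparse stationary points. For SCAD and MCP regression, this gives a strongly convex program whose solution is Lipschitz continuous in the response and has the oracle property for strong signals. With restricted smoothness and a larger margin, the program is solved at an accelerated linear rate. The price is a factor $\log(en/s)$ in the condition on the design, and this factor is unavoidable in the two senses of Section 6.

Our analysis requires (2.1) on the whole space. It does not cover losses, such as the logistic loss, for which restricted strong convexity is only local. The numerical behavior of (5.1) also remains to be studied.

## Appendix: the low-rank case

For $X\in\mathcal R^{n\times n'}$ with $n\le n'$, let $\mathrm{sv}(X)\in\mathcal R^n$ be its vector of singular values, and let $\|X\|_*$ be its nuclear norm.

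**Theorem A.1.** The function $N\circ\mathrm{sv}$ is continuously differentiable, and it is strongly convex with constant $1/(2K)$ in the nuclear norm. Consequently Theorems 4.1, 4.2(i) and 5.1 hold for matrices, with $\|\cdot\|$, $\|\cdot\|_1$, $\Sigma_s$, $r_s$ and $K$ replaced by the Frobenius norm, the nuclear norm, the matrices of rank at most $s$, $r_s\circ\mathrm{sv}$ and $2K$.

**Proof.** A symmetric differentiable convex function of the singular values is convex and differentiable [14], hence continuously differentiable.

Fix a line with direction $H$. If it consists of matrices of rank at most $s$, then $\mathrm{rank}\,H\le2s$, and the second derivative is $\|H\|_F^2\ge\|H\|_*^2/(2s)$. Otherwise all but finitely many of its points have rank larger than $s$, because minors are polynomials. Let $X$ be such a point, and define $t$ and $d(\cdot)$ from $\mathrm{sv}(X)$ as in the proof of Theorem 3.1.

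Write $\tilde X:=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$, so that $\mathrm{tr}\,\chi_t(\tilde X)=2\sum_i\chi_t(\mathrm{sv}_i(X))$. Let $(x_i,u_i)$ and $(y_j,v_j)$ be orthonormal eigensystems of $\tilde X$ and $\tilde X+\theta\tilde H$. The numbers $H_{ij}:=\langle u_i,\tilde Hv_j\rangle$ satisfy $\theta H_{ij}=(y_j-x_i)\langle u_i,v_j\rangle$. By (3.6),

$$D_{\mathrm{tr}\,\chi_t}(\tilde X+\theta\tilde H,\tilde X)=\sum_{i,j}\langle u_i,v_j\rangle^2D_{\chi_t}(y_j,x_i)\ge\frac{(q-1)\theta^2}2\sum_{H_{ij}\ne0}\frac{H_{ij}^2}{d(x_i)+d(y_j)} .$$

Choose an orthogonal matrix $O$ with $\sum_{i,j}O_{ij}H_{ij}=\|\tilde H\|_*=2\|H\|_*$. By the Cauchy–Schwarz inequality and (3.7), the last sum above is at least

$$\frac{4\|H\|_*^2}{\sum_id(x_i)+\sum_jd(y_j)}\ge\frac{4\|H\|_*^2}{4es+o(1)}\qquad(\theta\to0).$$

Add the estimates for $\theta$ and $-\theta$, and use $N\ge N_t$, with equality at $\mathrm{sv}(X)$. The symmetric second difference quotient of $N\circ\mathrm{sv}$ then has lower limit at least $\|H\|_*^2/(2K)$. Strong convexity follows as in Theorem 3.1.

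Finally, $r_s\circ\mathrm{sv}$ is nonnegative, differentiable and zero on matrices of rank at most $s$, so its gradient vanishes there. The proofs of Theorems 4.1, 4.2(i) and 5.1 use no other property of $r_s$, and they use only that $\|\cdot\|_1$ is a norm. □
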